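# Polylogarithmic Regret for Strategically Robust Multi-Agent Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive quantal response equilibrium (RQRE) models agents who optimize imperfectly and guard against deviations by others. For general-sum linear Markov games with dimension $d$, horizon $H$ and value range $B$, Gonzales, Horwitz, Mazumdar and Ratliff (2026) state a $K$-episode regret bound of order $B\sqrt{d^3H^3K}$, plus a linear term due to risk estimation and solver error. We give an algorithm, `RQRE-SOVI`, whose regret is $O(\log^3K)$ for entropic risk and regularization with any fixed parameters, given an accurate stage solver. It learns from observed transitions alone and does not require unique equilibria. A sketched exploration bonus also lowers the dependence on $d$: for Nash equilibrium the regret is $\widetilde O(dH^2\sqrt{K\log|\mathcal A|})$, where $\mathcal A$ is the joint action set. For entropic aversion $\tau$ to opponents' actions and rationality $\epsilon\ge\tau$, both sufficiently large, the minimax regret in games of fixed size is
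$$\min\{K^{2/3},\ \sqrt{\kappa K},\ \sqrt{\epsilon K},\ \epsilon\kappa\},\qquad \kappa=e^{\Theta(\tau)},$$
up to logarithmic factors and the constant in the exponent.

## 1 Introduction

Agents who learn a game from interaction face two kinds of uncertainty. They do not know the environment, and they cannot rely on their partners to behave as in training. The risk-sensitive quantal response equilibrium of Mazumdar et al. (2025) addresses the second kind. Each player evaluates a strategy against a penalized worst case and responds through a regularized choice rule.

Gonzales et al. (2026) brought this concept to large state spaces, building on the Nash Q-learning analysis of Cisneros-Velarde and Koyejo (2023). Their main theorem states that optimistic value iteration satisfies
$$\mathrm{reg}(K)\le\widetilde O\big(L_{\sf env}B\sqrt{d^3H^3K}\big)+KH\big(\varepsilon_{\sf env}+L_{\sf env}(\varepsilon_{\sf pol}+\varepsilon_{\sf eq})\big).\tag{1}$$
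Here $L_{\sf env}$ is the Lipschitz constant of the environment risk. The errors $\varepsilon_{\sf pol}$ and $\varepsilon_{\sf eq}$ can be reduced by computation. The error $\varepsilon_{\sf env}$ is statistical: it is the accuracy of an assumed estimator of the risk of an unknown transition. Regularization enters the leading term only as a cost, through $B$. We therefore ask:

> *At what rate can an RQRE be learned from interaction alone, and how does that rate depend on rationality and risk aversion?*

We show that regularization makes exploitability quadratic in the estimation error, which permits polylogarithmic regret. Strategic risk aversion works in the opposite direction, because it gives weight to outcomes that equilibrium play rarely produces.

**Contributions.**

- **Polylogarithmic regret.** In the entropic model, we replace $\sqrt K$ by $\log^3K$ and remove $\varepsilon_{\sf env}$ (Theorem 1b).
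- **Dimension and horizon.** With no risk aversion or mild risk aversion, the leading term of (1) improves to $dH^2\sqrt{\ell K}$, where $\ell=n+\min\{d,\log|\mathcal A|\}$ and $n$ is the number of players. This also improves the $\sqrt{d^3H^5K}$ Nash bound of Cisneros-Velarde and Koyejo (Corollaries 1 and 2).
- **Arbitrary strategic risk aversion.** Occasional exploration gives $\sqrt K$ regret with polynomial dependence on the entropic policy-risk parameter. It gives $K^{2/3}$ regret for every policy-risk penalty, including hard ambiguity sets (Corollary 1).
- **Lower bound.** All four rates in the abstract are necessary (Theorem 2). In particular, no learner that sees only sampled transitions attains the leading term of (1) uniformly in the risk and rationality parameters.

Appendix A discusses further related work and the sources of our techniques.

## 2 Preliminaries

An episodic Markov game $\mathcal{MG}=(\mathcal X,\mathcal A,H,\mathcal P,r)$ has a standard Borel state space $\mathcal X$ and a finite joint action space $\mathcal A=\prod_{i\le n}\mathcal A_i$ with $|\mathcal A_i|\ge2$. Its transition kernels are $\mathcal P_h$ and its rewards are $r_{i,h}(x,a)\in[0,1]$. Episodes start at $s_0$. A profile $\pi$ consists of Markov policies $\pi_{i,h}:\mathcal X\to\Delta(\mathcal A_i)$, executed independently.

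All functions and selections of minimizers are taken to be measurable. We write $PZ=\int Z\,dP$, and we choose signs so that players maximize.

### 2.1 Bounded Rationality

Player $i$ has a continuous convex regularizer $\nu_i$ on $\Delta(\mathcal A_i)$ and a rationality parameter $\epsilon_i\in(0,\infty]$. Adding a constant to $\nu_i$ changes neither equilibria nor regret, so we take $\min\nu_i=0$. Set
$$\bar\nu=\max_i\max_\sigma\nu_i(\sigma)/\epsilon_i,\qquad B=H(1+\bar\nu).$$

### 2.2 Risk-Sensitive Markov Games

Player $i$ has a policy penalty $\varphi_{{\sf p},i}$ and an environment penalty $\varphi_{{\sf e},i}$. Each takes values in $[0,\infty]$, is convex and lower semicontinuous in its first argument, and vanishes when its arguments agree.

For a payoff table $Q$, an own strategy $\sigma$ and an opponents' distribution $q$, the stage objective is
$$J_i(\sigma,q;Q)=\min_{p\in\Delta(\mathcal A_{-i})}\big\{\sigma^\top Qp+\varphi_{{\sf p},i}(p,q)\big\}-\nu_i(\sigma)/\epsilon_i.$$
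Fix a minimizer $p_i(\sigma,q;Q)$. Let $c_{\sf p}\in[1,\infty]$ be such that $p_i(\sigma,q;Q)\le c_{\sf p}q$ whenever $Q$ has entries in $[H-B,H]$. The value $c_{\sf p}=\infty$ is allowed and imposes no condition.

The environment risk and the Bellman operator are
$$\rho_i(Z\mid P)=\inf_{\widetilde P}\big\{\widetilde PZ+\varphi_{{\sf e},i}(\widetilde P,P)\big\},\qquad \mathcal T_{i,h}V(x,a)=r_{i,h}(x,a)+\rho_i\big(V\mid\mathcal P_h(\cdot\mid x,a)\big).$$
The map $\rho_i$ is monotone, commutes with adding constants, and sends $0$ to $0$. Hence it is $1$-Lipschitz in the supremum norm.

The values of a profile are defined by $V^\pi_{i,H+1}=0$ and
$$Q^\pi_{i,h}=\mathcal T_{i,h}V^\pi_{i,h+1},\qquad V^\pi_{i,h}(x)=J_i\big(\pi_{i,h}(x),\pi_{-i,h}(x);Q^\pi_{i,h}(x,\cdot)\big).$$
They all lie in $[H-B,H]$. An RQRE is a profile in which every player maximizes this stage objective at every $(h,x)$.

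**Example 1 (Entropic model).** Take $\nu_i=\mathrm{KL}(\cdot\,\|\,\mathrm{uniform})$ with $\epsilon_i<\infty$, and take $\varphi_{{\sf p},i}=\mathrm{KL}/\tau_{{\sf p},i}$ and $\varphi_{{\sf e},i}=\mathrm{KL}/\tau_{{\sf e},i}$. A risk parameter equal to zero means risk neutrality: the penalty is infinite unless its arguments agree.

Write $\epsilon,\tau_{\sf p},\tau_{\sf e}$ for the maxima over players, and put $\eta=\max\{\epsilon,\tau_{\sf p},\tau_{\sf e}\}$. Here $B=H(1+\max_i\log|\mathcal A_i|/\epsilon_i)$, as in Gonzales et al. The minimizer $p_i$ is an exponential tilt of $q$, so we may take $c_{\sf p}=e^{\tau_{\sf p}B}$.

## 3 Risk-Sensitive QRE Sketched Optimistic Value Iteration

**Assumption 1 (Linear Markov game).** There are known features $\phi_h(x,a)\in\mathbb R^d$ of norm at most $1$ such that
$$\mathcal P_h(\cdot\mid x,a)=\langle\phi_h(x,a),\mu_h(\cdot)\rangle,\qquad r_{i,h}(x,a)=\langle\phi_h(x,a),\theta_{i,h}\rangle.$$
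The unknown parameters satisfy $\|\theta_{i,h}\|\le\sqrt d$ and $\|\int g\,d\mu_h\|\le\sqrt d$ for all $g:\mathcal X\to[0,1]$.

Fix $K\ge2$ and an exploration rate $\gamma\in\{0\}\cup[1/K,1/2]$. Put $R=H$ if $\gamma=0$, and $R=B$ otherwise.

**Assumption 2 (Environment risk).** There are finite constants $c_{\sf e},L,M\ge1$ and $\varepsilon_{\sf env}\ge0$ such that the following hold for each player $i$.

a. For every $h$ and $Z:\mathcal X\to[H-B,H]$, some kernel $\widetilde P\le c_{\sf e}\mathcal P_h$ attains the infimum in $\rho_i(Z\mid\mathcal P_h(\cdot\mid x,a))$ for all $(x,a)$.

b. There are known maps $f_{i,1},\dots,f_{i,M}:[H-R,H]\to[0,1]$ and a known map $F_i:\mathbb R^M\to\mathbb R$, which is $LR$-Lipschitz in $\|\cdot\|_\infty$, such that for all $P$ and all $Z:\mathcal X\to[H-R,H]$,
$$\big|\rho_i(Z\mid P)-F_i\big(Pf_{i,1}(Z),\dots,Pf_{i,M}(Z)\big)\big|\le\varepsilon_{\sf env}.$$

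Expectation and entropic risk satisfy this with $M=1$ and $\varepsilon_{\sf env}=0$. Conditional value-at-risk satisfies it with $\varepsilon_{\sf env}=R/M$. Appendix C verifies these cases.

**Regret notion.** In episode $k$, a central learner chooses a profile $\pi^k$, possibly at random. It executes that profile and observes the states, actions and rewards. As in Gonzales et al.,
$$\mathrm{reg}(K)=\sum_{k=1}^K\mathrm{gap}(\pi^k),\qquad \mathrm{gap}(\pi)=\max_i\Big(\sup_\sigma V_{i,1}^{\sigma,\pi_{-i}}(s_0)-V^\pi_{i,1}(s_0)\Big)\le B.$$
Exploration episodes count toward the regret.

**Stage solver.** We use a deterministic map $\mathtt{Solve}$ that sends tables $Q_1,\dots,Q_n$ with entries in $[0,H]$ to a product distribution $\pi$ and numbers $v_1,\dots,v_n$. For each $i$ it satisfies
$$\max_\sigma J_i(\sigma,\pi_{-i};Q_i)-J_i(\pi_i,\pi_{-i};Q_i)\le\varepsilon_{\sf eq},\qquad |v_i-J_i(\pi_i,\pi_{-i};Q_i)|\le\varepsilon_{\sf pol}.\tag{2}$$
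The map may be discontinuous. In the entropic model, exact stage equilibria exist because $J_i$ is continuous and is concave in $\sigma$.

**RQRE-SOVI (Algorithm 1).** For $\delta\in(0,1)$, set
$$\iota=\log\frac{32ndMc_{\sf e}RHK}{\delta},\qquad m=\min\{d,\lceil24\log|\mathcal A|+48\iota\rceil\},\qquad\beta=8LR\sqrt{d(nM+m)\iota}.$$
Let $\lfloor\cdot\rceil$ round each entry to the nearest multiple of $1/(10dK)$. In episode $k$, write $\phi_h^t=\phi_h(x_h^t,a_h^t)$ and $\Lambda_h=I+\sum_{t<k}\phi_h^t(\phi_h^t)^\top$.

The *rounded fit* of targets $(y_t)$ is $\lfloor\Lambda_h^{-1}\sum_{t<k}\phi_h^ty_t\rceil$. Let $\hat\theta$ be the rounded fit of player $i$'s rewards at stage $h$. Given $V$, let $\hat w_j$ be the rounded fit of $f_{i,j}(V(x^t_{h+1}))$. Define
$$\widehat{\mathcal T}_{i,h}V=\langle\phi_h,\hat\theta\rangle+F_i\big(\langle\phi_h,\hat w_1\rangle,\dots,\langle\phi_h,\hat w_M\rangle\big).$$

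> **Algorithm 1.** In each episode, set $\overline V_{i,H+1}=\underline V_{i,H+1}=0$. For $h=H,\dots,1$, perform steps 1–4.
>
> 1. Draw a fresh $\Omega_h\in\{\pm m^{-1/2}\}^{m\times d}$ uniformly, or take $\Omega_h=I$ if $m=d$. Set $\Gamma_h=\lfloor\Omega_h\Lambda_h^{-1/2}\rceil$ and $b_h(x,a)=2\beta\|\Gamma_h\phi_h(x,a)\|$.
> 2. For each $i$, let $\overline Q_{i,h}$ be $\widehat{\mathcal T}_{i,h}\overline V_{i,h+1}+b_h$ clipped to $[0,H-h+1]$.
> 3. Let $(\bar\pi_h(x),v)=\mathtt{Solve}\big((\overline Q_{i,h}(x,\cdot))_i\big)$. Let $\overline V_{i,h}(x)$ be $v_i$ clipped to $[0,H]$.
> 4. If $\gamma>0$, let $\underline Q_{i,h}$ be $\widehat{\mathcal T}_{i,h}\underline V_{i,h+1}-b_h$ clipped to $[-(H-h)\bar\nu,H-h+1]$. Let $\underline V_{i,h}(x)$ and $\underline p_{i,h}(x)$ be $J_i$ and $p_i$ evaluated at $(\bar\pi_{i,h}(x),\bar\pi_{-i,h}(x);\underline Q_{i,h}(x,\cdot))$.
>
> With probability $1-\gamma$, execute $\bar\pi$. Otherwise choose $i$ uniformly and execute $\bar\pi_i\otimes\underline p_i$.

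These functions are evaluated only at observed states. The exploratory policy may correlate the opponents, but it fits the protocol. Drawing one uniform random seed per stage in advance turns it into a random deterministic profile with the same trajectory law.

**Theorem 1 (Regret bound).** *Suppose Assumptions 1 and 2 and condition (2) hold. With the convention $n/0=\infty$, define*
$$D=L^2R^2H^2d^2(nM+m)\iota^2,\qquad\kappa_\gamma=c_{\sf e}^H\min\{c_{\sf p}^H,\ n/\gamma\}.$$
*There is an absolute constant $C$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies the following bounds.*

*a. For general penalties and regularizers,*
$$\mathrm{reg}(K)\le C\Big(\sqrt{\kappa_\gamma DK}+\gamma KB\iota+KH(\varepsilon_{\sf env}+\varepsilon_{\sf pol}+\varepsilon_{\sf eq})\Big).$$

*b. In the entropic model, where $\varepsilon_{\sf env}=0$, also*
$$\mathrm{reg}(K)\le C\Big(1+\eta\kappa_\gamma D+\gamma KB\iota+KH(\varepsilon_{\sf pol}+\varepsilon_{\sf eq})\Big).$$

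The proof, in Appendix B, has two main ingredients. First, the sketched bonus has $md$ parameters instead of $d^2$. It can fail at some states, but linearity makes those states unlikely under all policies at once. Second, a Hellinger-distance argument bounds exploitability by the second moment of the cumulative bonus under a single trajectory law.

**Remark 1 (Hypotheses).** We drop the realizability condition that Gonzales et al. place on the equilibrium action values. Assumption 2b replaces their risk oracle. If such an oracle is available at every $(x,a)$, it can replace the second term of $\widehat{\mathcal T}$, and the proof applies with $L=M=1$.

Assumption 2a is additional. Without a condition of this kind, values can depend on unreachable states and regret can be linear (Zheng and Lin, 2025).

Finally, (2) measures solver error by exploitability, whereas Gonzales et al. use closeness to equilibrium values. Closeness alone is insufficient. In matching pennies, a pure strategy against a uniform one has the equilibrium values and is still exploitable.

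### 3.1 Regret Bounds in terms of Rationality and Risk Aversion

Below, $\widetilde O$ hides powers of $\iota$. Recall that $\ell=n+\min\{d,\log|\mathcal A|\}$, which is $O(\log|\mathcal A|)$.

**Corollary 1 (Entropic model).** *Suppose $\varepsilon_{\sf pol}+\varepsilon_{\sf eq}\le1/(KH)$. Put $\kappa_{\sf p}=e^{\tau_{\sf p}BH}$ and $\kappa_{\sf e}=e^{\tau_{\sf e}B(H+2)}$. Each of the following holds with probability at least $1-\delta$.*

*a. For $\gamma=0$,*
$$\mathrm{reg}(K)=\widetilde O\Big(\min\big\{dH^2\sqrt{\kappa_{\sf p}\kappa_{\sf e}\ell K},\ \ 1+\eta\kappa_{\sf p}\kappa_{\sf e}\ell d^2H^4\big\}\Big).$$
*For fixed parameters, the regret is $O(\log^3K)$.*

*b. For a suitable $\gamma$, $\ \mathrm{reg}(K)=\widetilde O\big(dHB^{3/2}\sqrt{\eta\kappa_{\sf e}n\ell K}\big)$.*

*c. For a suitable $\gamma$, $\ \mathrm{reg}(K)=\widetilde O\big(B(\kappa_{\sf e}n\ell d^2H^2)^{1/3}K^{2/3}\big)$. This bound also holds with arbitrary policy penalties and regularizers.*

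When $\tau_{\sf p},\tau_{\sf e}=O(1/(BH))$, the first bound in part a is smaller than the leading term of (1) by a factor $(B/H)\sqrt{dH/\ell}$. For any fixed parameters, the second bound is eventually smaller than (1). Parts b and c contain no exponential in $\tau_{\sf p}$.

**Corollary 2 (Risk-neutral games).** *Let the players be risk neutral, with $\gamma=0$ and $\varepsilon_{\sf pol}+\varepsilon_{\sf eq}\le1/(KH)$. With probability at least $1-\delta$, the regret is $\widetilde O(dH^2\sqrt{\ell K})$ for all $\epsilon_i\in(0,\infty]$, including the Nash case. For logit quantal response equilibrium it is also $\widetilde O(1+\epsilon\ell d^2H^4)$.*

In this case regularization costs nothing in the $\sqrt K$ bound, and stronger regularization improves the polylogarithmic bound.

## 4 The Statistical Cost of Strategic Robustness

Corollary 1 depends on strategic risk aversion, while the leading term of (1) does not. This dependence is necessary even when all players are neutral toward transition risk.

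**Theorem 2 (Lower bound).** *Let $H\ge2$, $\bar H=H-1$ and $\epsilon\ge\tau\ge500/\bar H$. Consider the entropic model with three players, two actions each, and*
$$\epsilon_i=\epsilon,\qquad\tau_{{\sf e},i}=0,\qquad\tau_{{\sf p},1}=\tau_{{\sf p},3}=\tau,\qquad\tau_{{\sf p},2}\in[0,1/\bar H].$$
*For every $K$ and every learner, some game satisfying Assumption 1 with $d=8$ has*
$$\mathbb E\,\mathrm{reg}(K)\ge c\bar H\min\Big\{K^{2/3},\ \sqrt{\kappa_0K},\ \sqrt{\epsilon\bar HK},\ \epsilon\bar H\kappa_0\Big\},\qquad\kappa_0=e^{\tau\bar H/8},$$
*where $c>0$ is absolute.*

*Proof sketch.* Players 1 and 2 play a variant of matching pennies. It forces one action of player 2 to be rare, but likely enough to dominate the risk assessment of player 3. The best action of player 3 can be learned only when that rare action is played, and playing it more often incurs regret. The full proof is in Appendix D.

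For fixed $n,d,H,|\mathcal A|$, Corollary 1 with $\delta=1/K$ gives the same four terms with $\kappa_{\sf p}$ in place of $\kappa_0$. The bounds therefore agree up to logarithms and the constant multiplying $\tau$ in the exponent.

Now take $H=2$ and $\epsilon=\tau=K\ge500$. Then $B\le3$ and $L_{\sf env}=1$, so the leading term of (1) is $\widetilde O(\sqrt K)$. Theorem 2 gives $\Omega(K^{2/3})$. Thus (1), with its error terms set to zero, cannot hold for a learner that observes only sampled transitions.

## 5 Conclusion

With an accurate stage solver, entropic RQRE can be learned in general-sum linear Markov games with polylogarithmic regret. Strong strategic risk aversion delays that rate, and we identified the rates that apply in the meantime.

Several questions remain open. The exponent is $\tau BH$ in our upper bound and of order $\tau H$ in our lower bound. We have not shown that the powers of $d$ and $H$, or the dependence on environment risk, are optimal. Our guarantees are statistical, and we do not claim that (2) can be achieved efficiently for all parameters.

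## A Extended Discussion & Related Work

**Fast rates from regularization.** In single-agent problems, regularization is known to make suboptimality quadratic in the estimation error (Tiapkin et al., 2023; Zhao et al., 2025). Ji et al. (2026) give nearly matching bounds for bandits.

The closest result for games is that of Nayak et al. (2025). They obtain regret $\widetilde O(\epsilon d^3H^7)$ in a two-player zero-sum regularized model without risk. Their data come from auxiliary best-response pairs that are not charged in the regret. Their method has the advantage of solving only zero-sum stage games. Horwitz et al. (2026) prove a fast offline rate for risk-sensitive preference games. We know of no earlier polylogarithmic bound on exploitability regret in unknown general-sum Markov games.

**Linear function approximation.** We use the regression and potential arguments of Jin et al. (2020), and upper and lower values as in Liu et al. (2021). Rounding parameters before calling a discontinuous solver is due to Q. Xie et al. (2020). He et al. (2023) obtain regret linear in $d$ for one agent by comparing estimates with the fixed optimal value function. A game with several equilibria has no such fixed reference.

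Random approximations of elliptical bonuses appear in Ishfaq et al. (2021) and Ash et al. (2022). Our dominating measure comes from barycentric spanners (Awerbuch and Kleinberg, 2008) and expresses the known coverability of low-rank models (T. Xie et al., 2023). We combine these two tools to shrink the value class.

**Risk and robustness.** Fei et al. (2020) prove exponential lower bounds for entropic risk in the environment, and Fei et al. (2021) develop the exponential transformation used in Appendix C. Zheng and Lin (2025) obtain rates linear in $d$ for coarse correlated equilibria under total-variation transition uncertainty. Ghosh et al. (2026) obtain $\sqrt K$ rates under transition uncertainty with general function classes. These works do not treat risk toward opponents' actions.

Our lower bound adapts the revealing-action argument of partial monitoring (Cesa-Bianchi et al., 2006). Hellinger changes of measure like Lemma 4 are standard; see Foster et al. (2021).

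## B RQRE-SOVI Regret Bounds

### B.1 Proof Roadmap & Cited Results

Lemmas 1–3 control the Bellman residuals. Lemmas 4 and 5 convert residuals into exploitability. Section B.3 sums over episodes. We use no result of Gonzales et al., and we cite two concentration inequalities.

**Fact 1** (Achlioptas, 2003). If $\Omega$ is uniform on $\{\pm m^{-1/2}\}^{m\times d}$ and $v$ is fixed, then $\frac12\|v\|^2\le\|\Omega v\|^2\le\frac32\|v\|^2$ with probability at least $1-2e^{-m/24}$.

**Fact 2** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\phi_t$ be predictable. Let $\xi_t$ be martingale differences, each conditionally supported in an interval of length $1$. Put $\Lambda_k=I+\sum_{t<k}\phi_t\phi_t^\top$. With probability at least $1-\delta'$, for all $k$,
$$\Big\|\sum_{t<k}\phi_t\xi_t\Big\|^2_{\Lambda_k^{-1}}\le\tfrac12\log\big(\det(\Lambda_k)^{1/2}/\delta'\big).$$

### B.2 Technical Lemmas

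We suppress the episode index and write $u_h(x,a)=\|\phi_h(x,a)\|_{\Lambda_h^{-1}}\le1$.

Rounding changes a fitted vector, or the matrix $\Omega_h\Lambda_h^{-1/2}$, by at most $1/(10K)$ in norm. Since $\Lambda_h\preceq KI$, we have $\|\phi_h\|\le\sqrt K\,u_h$. Rounding therefore changes each prediction, and the norm $\|\Omega_h\Lambda_h^{-1/2}\phi_h\|$, by at most $u_h/10$.

**Lemma 1 (The sketch rarely fails under any policy).** *With probability at least $1-\delta/4$, every episode has sets $\mathcal B_1,\dots,\mathcal B_H\subseteq\mathcal X$ with the following properties.*

- *For $x\notin\mathcal B_h$ and all $a$, $\ \beta u_h(x,a)\le b_h(x,a)\le3\beta u_h(x,a)$.*
- *$s_0\notin\mathcal B_1$, and $\mathcal P_{h-1}(\mathcal B_h\mid x,a)\le\zeta:=1/(2c_{\sf e}RHK)$ for all $h\ge2$ and all $(x,a)$.*

*Proof.* Let $\mathcal B_h$ be the set of $x$ at which some $a$ violates
$$\tfrac12u_h(x,a)^2\le\|\Omega_h\Lambda_h^{-1/2}\phi_h(x,a)\|^2\le\tfrac32u_h(x,a)^2.$$
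Outside $\mathcal B_h$, the rounding bound gives $u_h/2\le\|\Gamma_h\phi_h\|\le3u_h/2$. This is the first property. If $m=d$, the sets are empty, so assume $m<d$.

Fix $h\ge2$, and let $d'$ be the dimension of the span of the features $\phi_{h-1}$. Choose state-action pairs $z_1,\dots,z_{d'}$ whose features have absolute determinant, within this span, at least half the supremum. By Cramer's rule, every feature is a combination of theirs with coefficients in $[-2,2]$. Linearity then gives
$$\mathcal P_{h-1}(\cdot\mid x,a)\le2d\,\lambda_h\quad\text{for all }(x,a),\qquad\lambda_h:=\frac1{d'}\sum_j\mathcal P_{h-1}(\cdot\mid z_j).$$
Let $\lambda_1$ be the point mass at $s_0$.

Each $\lambda_h$ is deterministic, and $\Omega_h$ is independent of $\Lambda_h$. Fact 1 and Fubini's theorem give $\mathbb E\lambda_h(\mathcal B_h)\le2|\mathcal A|e^{-m/24}$. By Markov's inequality and the choice of $m$,
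$$\Pr\big(\lambda_h(\mathcal B_h)>\zeta/(2d)\big)\le4d|\mathcal A|e^{-m/24}/\zeta\le\delta/(4KH).$$
A union bound over episodes and stages proves the second property. ∎

**Lemma 2 (Uniform confidence).** *With probability at least $1-\delta/4$, every backup computed by the algorithm satisfies $|\widehat{\mathcal T}_{i,h}V-\mathcal T_{i,h}V|\le\beta u_h+\varepsilon_{\sf env}$ at all $(x,a)$.*

*Proof.* For $h<H$, the functions $\overline V_{i,h+1}$ and $\underline V_{i,h+1}$ are fixed functions of $\Gamma_{h+1}$ and of the rounded fits of all players at stage $h+1$. For $h=H$ they are zero.

These parameters comprise at most $3d(nM+m)$ numbers. Each lies in $[-dK,dK]$, so it takes at most $21d^2K^2$ values. Hence the target functions $f_{i,j}\circ V$ lie in a deterministic finite class $\mathcal G_h$ of maps into $[0,1]$, with
$$\log|\mathcal G_h|\le7d(nM+m)\iota.$$

For $g\in\mathcal G_h$, put $w=\int g\,d\mu_h$ and $\xi_t=g(x^t_{h+1})-\langle\phi_h^t,w\rangle$. Apply Fact 2 with $\delta'=\delta/(4H|\mathcal G_h|)$. With probability at least $1-\delta/4$, for all $g$, $h$ and $k$,
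$$\Big\|\sum_{t<k}\phi_h^t\xi_t\Big\|^2_{\Lambda_h^{-1}}\le5d(nM+m)\iota.$$

The unrounded fit minus $w$ equals $\Lambda_h^{-1}(\sum_{t<k}\phi_h^t\xi_t-w)$. So the rounded fit predicts $\mathcal P_hg$ with error at most
$$\big(\sqrt{5d(nM+m)\iota}+\sqrt d+\tfrac1{10}\big)u_h\le\frac{\beta}{2LR}\,u_h.$$
The same bound holds for the rewards, which have no noise. Assumption 2b and the inequality $1+LR\le2LR$ finish the proof. ∎

For the rest of this subsection, work on the events of Lemmas 1 and 2. Fix an episode and a player $i$, and drop the index $i$ from values and operators. Write $\pi=\bar\pi_i$ and $q=\bar\pi_{-i}$.

If $\gamma=0$, define $\underline Q=Q_i^{\bar\pi}$ and $\underline V=V_i^{\bar\pi}$ for the analysis only, with corresponding minimizer $\underline p$. In either case, set $W_{H+1}=0$ and
$$W_h(x)=\max_\sigma J\big(\sigma,q_h(x);\overline Q_h(x,\cdot)\big)\in[0,H-h+1].$$
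Define the residuals
$$\overline e_h=\overline Q_h-\mathcal T_hW_{h+1},\qquad\underline e_h=\mathcal T_h\underline V_{h+1}-\underline Q_h.$$
Also put
$$\bar\varepsilon=\varepsilon_{\sf env}+\varepsilon_{\sf pol}+\varepsilon_{\sf eq},\qquad\chi=H\bar\varepsilon+\frac1{2K},\qquad Y=4\beta\sum_hu_h(x_h,a_h).$$
Call a trajectory law *admissible* if it starts at $s_0$ and its transition kernels are at most $c_{\sf e}\mathcal P_h$. Its action choices are unrestricted.

**Lemma 3 (Residuals).** *There are functions $\overline S,\underline S$ of the trajectory, with $0\le\overline S,\underline S\le Y$, such that under every admissible law*
$$\Big|\mathbb E\sum_h\overline e_h(x_h,a_h)-\mathbb E\overline S\Big|\le\chi,\qquad\Big|\mathbb E\sum_h\underline e_h(x_h,a_h)-\mathbb E\underline S\Big|\le\chi.$$

*Proof.* By (2), $|\overline V_{h+1}-W_{h+1}|\le\varepsilon_{\sf pol}+\varepsilon_{\sf eq}$. Since $\mathcal T_h$ is $1$-Lipschitz, Lemmas 1 and 2 give, outside $\mathcal B_h$,
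$$-\bar\varepsilon\le\widehat{\mathcal T}_h\overline V_{h+1}+b_h-\mathcal T_hW_{h+1}\le4\beta u_h+\bar\varepsilon.$$
The function $\mathcal T_hW_{h+1}$ lies in the clipping interval, so clipping moves this difference toward zero. Thus $\overline e_h\in[-\bar\varepsilon,4\beta u_h+\bar\varepsilon]$ outside $\mathcal B_h$, and $|\overline e_h|\le R$ everywhere. The same argument applies to $\underline e_h$ when $\gamma>0$. When $\gamma=0$, we have $\underline e_h=0$.

Clip each residual to $[0,4\beta u_h]$ and sum over $h$ to define $\overline S$ and $\underline S$. This changes each term by at most $\bar\varepsilon+R\,\mathbf 1\{x_h\in\mathcal B_h\}$. Under an admissible law, $\Pr(x_h\in\mathcal B_h)\le c_{\sf e}\zeta=1/(2RHK)$. ∎

Let $\mathsf H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. Recall that $\mathsf H$ is a metric and that $\mathsf H^2\le\mathrm{KL}$.

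**Lemma 4 (One-sided change of measure).** *For bounded $S\ge0$ and $t>0$,*
$$\mathbb E_{\mathbb P}S-\mathbb E_{\mathbb Q}S\le t\,\mathbb E_{\mathbb P}S^2+\mathsf H^2(\mathbb P,\mathbb Q)/t.$$

*Proof.* The densities $f,g$ of $\mathbb P,\mathbb Q$ satisfy $f-g\le2\sqrt f(\sqrt f-\sqrt g)$. Hence $S(f-g)\le tS^2f+(\sqrt f-\sqrt g)^2/t$. Integrate. ∎

Let $\overline P_h$ and $\underline P_h$ be the kernels that Assumption 2a provides for $W_{h+1}$ and $\underline V_{h+1}$. Write $[\sigma,p,\widetilde P]$ for the trajectory law in which player $i$ follows $\sigma$, the opponents independently follow the joint policy $p$, and transitions follow $\widetilde P$. Put $\underline{\mathbb P}=[\pi,\underline p,\underline P]$.

**Lemma 5 (Exploitability).** *For every deviation $\sigma$,*
$$V_1^{\sigma,q}(s_0)-V_1^{\pi,q}(s_0)\le2\,\underline{\mathbb E}Y+5\chi.$$
*In the entropic model, the left side is also at most $5\eta\,\underline{\mathbb E}Y^2+6\chi$.*

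*Proof.* All stage-one values below are taken at $s_0$. Every law to which we apply Lemma 3 uses kernels from Assumption 2a and is therefore admissible.

**Step 1: A telescoping identity.** For a triple $(\sigma,p,\widetilde P)$ with bounded penalties, define
$$\mathcal U(\sigma,p,\widetilde P)=\mathbb E_{[\sigma,p,\widetilde P]}\sum_h\Big(r_h-\frac{\nu(\sigma_h)}{\epsilon_i}+\varphi_{\sf p}(p_h,q_h)+\varphi_{\sf e}(\widetilde P_h,\mathcal P_h)\Big).$$
For any bounded functions $(Q_h,V_h)$ with $V_{H+1}=0$, telescoping gives
$$\mathcal U(\sigma,p,\widetilde P)=V_1+\mathbb E_{[\sigma,p,\widetilde P]}\sum_h\big(A_h^{\sf p}+A_h^{\sf e}+\mathcal T_hV_{h+1}-Q_h\big),\tag{3}$$
where
$$A_h^{\sf p}=\sigma_h^\top Q_hp_h+\varphi_{\sf p}(p_h,q_h)-\nu(\sigma_h)/\epsilon_i-V_h,$$
$$A_h^{\sf e}=\widetilde P_hV_{h+1}+\varphi_{\sf e}(\widetilde P_h,\mathcal P_h)-\rho(V_{h+1}\mid\mathcal P_h)\ge0.$$

Take $(Q,V)$ to be the true values of $(\sigma,q)$. Then (3) shows that $V_1^{\sigma,q}\le\mathcal U(\sigma,p,\widetilde P)$, with equality when $p$ and $\widetilde P$ are the minimizers for those values. Let $\mathbb P^\star$ be the law of this minimizing triple for $\sigma=\pi$. Put $\underline{\mathcal U}=\mathcal U(\pi,\underline p,\underline P)$.

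**Step 2: The first-order bound.** Apply (3) with $(\underline Q,\underline V)$. Under $\underline{\mathbb P}$, both $A_h^{\sf p}$ and $A_h^{\sf e}$ vanish. Under $\mathbb P^\star$, both are nonnegative. Subtracting and using Lemma 3 gives
$$\underline{\mathcal U}-V_1^{\pi,q}\le\underline{\mathbb E}\,\underline S-\mathbb E^\star\underline S-\mathbb E^\star\sum_h(A_h^{\sf p}+A_h^{\sf e})+2\chi.\tag{4}$$
The right side is at most $\underline{\mathbb E}Y+2\chi$.

Next apply (3) with $(\overline Q,W)$ to two triples.

- For $(\sigma,p_i(\sigma,q;\overline Q),\overline P)$, we have $A_h^{\sf p}\le0$ and $A_h^{\sf e}=0$. Hence $V_1^{\sigma,q}\le W_1+\chi$.
- For $(\pi,\underline p,\underline P)$, condition (2) gives $A_h^{\sf p}\ge-\varepsilon_{\sf eq}$. Hence $\underline{\mathcal U}\ge W_1-\underline{\mathbb E}Y-2\chi$.

These bounds and (4) prove the first claim.

**Step 3: Curvature on the adversary's side.** Now assume the entropic model. Suppose $p^\circ$ minimizes $\Phi(p)=pZ+\mathrm{KL}(p\|p_{\rm ref})/t$, where $Z$ is bounded and $0\le t\le\eta$. Then
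$$\Phi(p)\ge\Phi(p^\circ)+\mathrm{KL}(p\|p^\circ)/\eta.\tag{5}$$
Indeed, for $t>0$ we have $p^\circ\propto e^{-tZ}p_{\rm ref}$, and substitution gives $\Phi(p)-\Phi(p^\circ)=\mathrm{KL}(p\|p^\circ)/t$. For $t=0$, the inequality follows from our convention.

By (5) and the chain rule, the term $\mathbb E^\star\sum_h(A_h^{\sf p}+A_h^{\sf e})$ in (4) is at least $\mathrm{KL}(\mathbb P^\star\|\underline{\mathbb P})/\eta$. Lemma 4 then yields
$$\underline{\mathcal U}-V_1^{\pi,q}\le\eta\,\underline{\mathbb E}Y^2+2\chi.\tag{6}$$

**Step 4: Curvature of the optimistic game.** At each $(h,x)$, consider
$$\Psi(\sigma,p)=\sigma^\top\overline Q_hp+\varphi_{\sf p}(p,q_h)-\nu(\sigma)/\epsilon_i.$$
On the compact convex set where it is finite, $\Psi$ is continuous, strictly concave in $\sigma$ and strictly convex in $p$. It therefore has a unique saddle point $(\hat\sigma,\hat p)$, with value $W_h$. Let $p'$ minimize $\Psi(\pi,\cdot)$. By (5) and (2), for all $\sigma$ and $p$,
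$$\Psi(\sigma,\hat p)\le W_h-\frac{\mathrm{KL}(\sigma\|\hat\sigma)}\eta,\qquad\Psi(\pi,p)\ge W_h-\varepsilon_{\sf eq}+\frac{\mathrm{KL}(p\|p')}\eta.\tag{7}$$
Evaluating both inequalities at $(\pi,\hat p)$ gives $\mathrm{KL}(\pi\|\hat\sigma)+\mathrm{KL}(\hat p\|p')\le\eta\varepsilon_{\sf eq}$.

Define
$$\mathbb P_0=[\sigma,\hat p,\overline P],\quad\mathbb P_1=[\hat\sigma,\hat p,\overline P],\quad\mathbb P_2=[\pi,\hat p,\overline P],\quad\mathbb P_3=[\pi,p',\overline P].$$
The chain rule gives $\mathrm{KL}(\mathbb P_2\|\mathbb P_1)+\mathrm{KL}(\mathbb P_2\|\mathbb P_3)\le\eta H\varepsilon_{\sf eq}$. Apply the triangle inequality along $\mathbb P_0,\mathbb P_1,\mathbb P_2,\mathbb P_3,\underline{\mathbb P}$, followed by Cauchy–Schwarz:
$$\tfrac14\mathsf H^2(\underline{\mathbb P},\mathbb P_0)\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+\mathrm{KL}(\underline{\mathbb P}\|\mathbb P_3)+\eta H\varepsilon_{\sf eq}.\tag{8}$$

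Now use (3) with $(\overline Q,W)$ under $\mathbb P_0$ and under $\underline{\mathbb P}$. Bound $A_h^{\sf p}$ by (7). Under $\mathbb P_0$ we have $A_h^{\sf e}=0$. Under $\underline{\mathbb P}$, inequality (5) gives $A_h^{\sf e}\ge\mathrm{KL}(\underline P_h\|\overline P_h)/\eta$. The chain rule and Lemma 3 give
$$V_1^{\sigma,q}\le W_1-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)/\eta-\mathbb E_0\overline S+\chi,$$
$$\underline{\mathcal U}\ge W_1-H\varepsilon_{\sf eq}+\mathrm{KL}(\underline{\mathbb P}\|\mathbb P_3)/\eta-\underline{\mathbb E}\,\overline S-\chi.$$
Subtract, then use (8) and Lemma 4 with $t=4\eta$:
$$V_1^{\sigma,q}-\underline{\mathcal U}\le\underline{\mathbb E}\,\overline S-\mathbb E_0\overline S-\frac{\mathsf H^2(\underline{\mathbb P},\mathbb P_0)}{4\eta}+4\chi\le4\eta\,\underline{\mathbb E}Y^2+4\chi.$$
Adding (6) proves the second claim. ∎

### B.3 Proof of Theorem 1

We may assume $\kappa_\gamma<\infty$. Let $\mathcal F_k$ contain everything before episode $k$, together with that episode's sketches. Let $\mathbb Q_k$ be the conditional law of trajectory $k$ given $\mathcal F_k$. Write $\underline{\mathbb P}_{k,i}$ and $Y_k$ for the objects of Lemma 5.

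**Change of measure.** By Assumption 2a and the definition of $c_{\sf p}$,
$$\underline{\mathbb P}_{k,i}\le c_{\sf e}^H\,[\bar\pi_i,\underline p_i,\mathcal P],\qquad[\bar\pi_i,\underline p_i,\mathcal P]\le c_{\sf p}^H\,[\bar\pi_i,\bar\pi_{-i},\mathcal P].$$
The second inequality is used only when $c_{\sf p}<\infty$. The mixture $\mathbb Q_k$ gives weight $\gamma/n$ to $[\bar\pi_i,\underline p_i,\mathcal P]$ and weight at least $1/2$ to $[\bar\pi_i,\bar\pi_{-i},\mathcal P]$. Therefore $\underline{\mathbb P}_{k,i}\le2\kappa_\gamma\mathbb Q_k$ for every $i$.

**Sum of squared widths.** Let $X_k=\sum_hu_h(x_h^k,a_h^k)^2\in[0,H]$, with $u_h$ computed in episode $k$. Since $u^2\le2\log(1+u^2)$ for $u\le1$, the matrix determinant lemma gives $\sum_kX_k\le2dH\log(1+K)$.

Any random variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Thus $\exp\sum_{t\le k}\big(\mathbb E[X_t\mid\mathcal F_t]/(2H)-X_t/H\big)$ is a supermartingale. With probability at least $1-\delta/4$,
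$$\sum_k\mathbb E[X_k\mid\mathcal F_k]\le2\sum_kX_k+2H\log(4/\delta)\le6dH\iota.$$
Since $Y_k^2\le16\beta^2H\sum_hu_h^2$, it follows that
$$\sum_k\max_i\underline{\mathbb E}_{k,i}Y_k^2\le192\kappa_\gamma\beta^2dH^2\iota=O(\kappa_\gamma D).\tag{9}$$

**Exploration episodes.** There are none if $\gamma=0$. Otherwise their number $N$ satisfies $\mathbb Ee^N\le e^{2\gamma K}$. With probability at least $1-\delta/4$, we then have $N\le2\gamma K+\log(4/\delta)\le3\gamma K\iota$. Each such episode costs at most $B$.

**Final bound.** These two events and those of Lemmas 1 and 2 hold together with probability at least $1-\delta$. In every episode that is not exploratory, Lemma 5 bounds the gap. Its first claim, Cauchy–Schwarz and (9) give part a. Its second claim and (9) give part b. ∎

### B.4 Proofs of the Corollaries

For entropic environment risk, Appendix C gives $M=1$, $\varepsilon_{\sf env}=0$ and $L^2c_{\sf e}^H\le\kappa_{\sf e}$. Also $n+m=O(\ell\iota)$. Hence
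$$c_{\sf e}^HD=O(\kappa_{\sf e}R^2H^2d^2\ell\iota^3).$$
Taking $\gamma=0$, so that $R=H$, gives Corollary 1a. Corollary 2 follows in the same way with $c_{\sf p}=c_{\sf e}=L=1$.

For parts b and c of Corollary 1, take $R=B$ and put $D'=nc_{\sf e}^HD$, so that $\kappa_\gamma D\le D'/\gamma$. Choose, respectively,
$$\gamma=\min\Big\{\tfrac12,\Big(\frac{\eta D'}{KB}\Big)^{1/2}\Big\},\qquad\gamma=\min\Big\{\tfrac12,\Big(\frac{D'}{KB^2}\Big)^{1/3}\Big\}.$$
Both are at least $1/K$, because $D'\ge B^2\iota^2$ and, in the entropic model, $\eta B\ge\log2$.

If $\gamma<1/2$, Theorem 1 gives $\widetilde O(\sqrt{\eta D'BK})$ and $\widetilde O((D'B)^{1/3}K^{2/3})$. If $\gamma=1/2$, the same bounds follow from $\mathrm{reg}(K)\le KB$. The second bound uses only Theorem 1a, so it holds for all policy penalties and regularizers. ∎

## C Risk Estimation

We verify Assumption 2 for three risk measures.

**Example 2 (Expectation).** Take $f(z)=(z-H+R)/R$ and $F(y)=H-R+Ry$. Then $M=L=c_{\sf e}=1$ and $\varepsilon_{\sf env}=0$.

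**Example 3 (Entropic risk).** For $t=\tau_{{\sf e},i}>0$, we have $\rho(Z\mid P)=-t^{-1}\log Pe^{-tZ}$. The minimizer is proportional to $e^{-tZ}P$, so $c_{\sf e}=e^{tB}$ suffices. Take
$$f(z)=\frac{e^{t(H-z)}-1}{e^{tR}-1},\qquad F(y)=H-\frac1t\log\big(1+(e^{tR}-1)y_+\big).$$
The representation is exact, with $M=1$ and $L=(e^{tR}-1)/(tR)\le e^{tB}$.

**Example 4 (Conditional value-at-risk).** For $\alpha\in(0,1]$,
$$\rho(Z\mid P)=\min_{\widetilde P\le P/\alpha}\widetilde PZ=\max_{t\in[H-R,H]}\{t-\alpha^{-1}P(t-Z)_+\}.$$
Take $t_j=H-R+(j-1)R/M$, $f_j(z)=(t_j-z)_+/R$ and $F(y)=\max_j\{t_j-Ry_j/\alpha\}$. Rounding the maximizer down to the grid loses at most $R/M$. Thus $c_{\sf e}=L=1/\alpha$ and $\varepsilon_{\sf env}=R/M$.

## D Proof of the Lower Bound

### D.1 The Two Games

Let $\mathcal A_1=\mathcal A_2=\{0,1\}$, $\mathcal A_3=\{-1,1\}$ and $\mathcal X=\{0,1\}^3$, with $s_0$ arbitrary. For a sign $\vartheta$ and $\Delta\in(0,1/8]$, define
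$$g_1(a)=\frac{1-a_2}4+\frac{a_1(2a_2-1)}{16},\qquad g_2(a)=\mathbf 1\{a_1\ne a_2\},\qquad g_3(a)=1-a_2+a_2\Big(\frac14+\vartheta\Delta a_3\Big).$$

Stage 1 gives no reward. It leads to a state $y$ whose coordinates are independent Bernoulli variables with means $g_i(a)$. The state then stays fixed, and player $i$ receives $y_i$ at each remaining stage. Assumption 1 holds with $d=8$, using the indicator of $a$ as the feature at stage 1 and the indicator of $y$ afterwards.

Put $\bar\epsilon=\epsilon\bar H$, $\bar\tau=\tau\bar H$ and $t_i=\tau_{{\sf p},i}\bar H$. We have $V^\pi_{i,2}(y)\le\bar Hy_i$, with equality if player $i$ plays uniformly from stage 2 on. Hence $\mathrm{gap}(\pi)\ge\bar H\,G^\vartheta(\pi)$. Here $G^\vartheta$ is the largest unilateral gain from the first-stage strategies in the one-shot game with objectives
$$j_i(\sigma)=-\frac1{t_i}\log\mathbb E_{a_{-i}}e^{-t_ig_i(\sigma,a_{-i})}-\frac{\nu(\sigma)}{\bar\epsilon}.$$
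We call the first term the *risk term*. It is an expectation when $t_i=0$. The regularization cost lies in $[0,1/640]$, because $\nu\le\log2$ and $\bar\epsilon\ge500$.

Describe the first-stage strategies by $s=\Pr(a_1=1)$, $q=\Pr(a_2=1)$ and $z=\mathbb Ea_3$.

**Lemma 6.** *Every profile satisfies*
$$G^\vartheta\ge\frac{q-3/\kappa_0}{640},\qquad G^++G^-\ge\frac{\min\{\Delta,\bar\epsilon\Delta^2\}}{40}.$$

*Proof.* The risk term of player 1 has derivative $(2\tilde q-1)/16$ in $s$, where the tilted probability $\tilde q$ satisfies
$$\frac{\tilde q}{1-\tilde q}=\frac q{1-q}\,e^{\bar\tau(1/4-s/8)}.$$
Throughout $s\in[0,1]$, this derivative is at most $-1/32$ if $q\le e^{-\bar\tau/2}$. It is at least $1/32$ if $q\ge3/\kappa_0$.

The risk term of player 2 has derivative $1-2\tilde s$ in $q$. Since $t_2\le1$, the odds of $\tilde s$ are within a factor $e$ of the odds of $s$. Throughout $q\in[0,1]$, this derivative is at least $1/2$ if $s\le1/10$. It is at most $-1/2$ if $s\ge9/10$.

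**First inequality.** We may assume $q\ge3/\kappa_0$. If $s\le9/10$, player 1 gains at least $1/320-1/640$ by moving to $s=1$. Otherwise, let player 2 move to $q=0$. Binary entropy is at most $q\log(e/q)$, so her gain is at least
$$\frac q2-\frac{q\log(e/q)}{\bar\epsilon}\ge\frac q2-\frac{q(1+\bar\tau/8)}{\bar\epsilon}\ge\frac q4.$$

**Second inequality, when $q\le e^{-\bar\tau/2}$.** If $s\ge1/10$, player 1 gains at least $1/640$ by moving to $s=0$. Otherwise player 2 gains at least $(1-q)/2-1/640\ge1/640$ by moving to $q=1$. This holds for both signs, so $G^++G^-\ge1/320\ge\Delta/40$.

**Second inequality, when $q>e^{-\bar\tau/2}$.** The objective of player 3 is
$$j_3^\vartheta(z)=-\frac1{\bar\tau}\log\big((1-q)e^{-\bar\tau}+qe^{-\bar\tau(1/4+\vartheta\Delta z)}\big)-\frac{\nu(z)}{\bar\epsilon}.$$
It is concave, and $j_3^-(z)=j_3^+(-z)$. Thus $j_3^+(z)+j_3^-(z)\le2j_3^+(0)$, which gives
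$$G^++G^-\ge2\big(\max j_3^+-j_3^+(0)\big).$$

For every $z\in[-1,1]$, the second summand inside the logarithm is at least the first. So the risk term of $j_3^+$ has derivative at least $\Delta/2$. Also $\nu(z)\le z^2$. For $z\ge0$, it follows that
$$j_3^+(z)-j_3^+(0)\ge\Delta z/2-z^2/\bar\epsilon.$$
Taking $z=\min\{1,\bar\epsilon\Delta/4\}$ gives $G^++G^-\ge\min\{\Delta/2,\bar\epsilon\Delta^2/8\}$. ∎

### D.2 Proof of Theorem 2

Let $\mathbb P_\vartheta$ be the law of the whole interaction, including the chosen profiles. Put $\mathcal R=\max_\vartheta\mathbb E_\vartheta\sum_kG^\vartheta(\pi^k)$, and choose
$$\Delta=\frac1{22}\min\Big\{\max\{K^{-1/3},(\bar\epsilon K)^{-1/4}\},\ \sqrt{\kappa_0/K}\Big\}.$$

The two games differ only in the law of $y_3$ after a first-stage action with $a_2=1$. The two Bernoulli means lie in $[1/8,3/8]$ and differ by $2\Delta$, so their relative entropy is at most $40\Delta^2$. The chain rule and Lemma 6 give
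$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le40\Delta^2\,\mathbb E_+\sum_kq_k\le40\Delta^2\Big(640\mathcal R+\frac{3K}{\kappa_0}\Big)\le25600\,\Delta^2\mathcal R+\frac14.$$

Either $25600\,\Delta^2\mathcal R\ge1/4$, or this divergence is at most $1/2$. In the second case, Pinsker's inequality gives $\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge1/2$. Lemma 6 then yields
$$2\mathcal R\ge\int\sum_k(G^++G^-)(\pi^k)\,\min\{d\mathbb P_+,d\mathbb P_-\}\ge\frac K{80}\min\{\Delta,\bar\epsilon\Delta^2\}.$$

In both cases $\mathcal R\gtrsim\min\{\Delta^{-2},K\Delta,K\bar\epsilon\Delta^2\}$, where $\gtrsim$ hides an absolute constant. Our choice of $\Delta$ gives
$$\Delta^{-2}\gtrsim\min\{K^{2/3},\sqrt{\bar\epsilon K}\},\qquad K\Delta\gtrsim\min\{K^{2/3},\sqrt{\kappa_0K}\},\qquad K\bar\epsilon\Delta^2\gtrsim\min\{\sqrt{\bar\epsilon K},\bar\epsilon\kappa_0\}.$$
One of the two games has expected regret at least $\bar H\mathcal R$, which proves the theorem. ∎
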